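# Multi-Model Wireless Federated Learning with Few Antennas: A Sharp Optimality Gap Bound and the Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze wireless federated learning (FL) in which a base station with $N$ antennas multicasts $M$ models to $K$ devices under round robin scheduling. Zhang et al. bounded the optimality gap of this system by a sum of inverse signal-to-interference-plus-noise ratios (SINRs). We prove a sharper bound that needs neither bounded gradients nor bounded models, and whose two interference constants are attained. We then determine what the best beamformer can achieve when interference is the only channel impairment. For $N<M$, an error floor is unavoidable. For $N\ge M$, aggregation can cancel the interference exactly, whereas zero-forcing needs $N>K-K/M$. Under Rayleigh fading, the optimal almost-sure decay exponent of the squared error is $1/(d+1)$ with mini-batch gradients and $2/(2d+1)$ with exact gradients, where $d=2\sum_{l=1}^{M-1}[l(K/M-1)-(N-M)]^+$. For quadratic losses, random beam signs give the rate $1/t$ with only $M$ antennas.

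## I. Introduction

In federated learning (FL) [1], a server trains a model by repeatedly exchanging its parameters with devices that hold the data. When the server is a base station (BS), every exchange is distorted by the wireless channel. The transmission design should therefore be guided by the effect of this distortion on training.

Most convergence results for wireless FL concern one model per BS. A noisy downlink was analyzed in [2], and noise on both links in [3], [4]. Inter-cell interference was treated in [5], and differential downlink coding in [6].

Round robin training of several models over error-free links was studied in [7], and the related technique of client reshuffling in [8]. The closest work to ours is that of Zhang, Dong, Liang, Afana, and Ahmed [9], who multicast all models over one downlink channel. Their Proposition 1 bounds the optimality gap by a sum of inverse SINRs, and a bound of the same form was later given for the uplink [10]. These bounds grow exponentially at small learning rates and have no matching lower bounds. Moreover, the interference term of [9] vanishes only under zero-forcing (ZF), which generically requires $N>K-K/M$ antennas [11]. They thus leave open whether training can converge with fewer antennas, and how fast.

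This paper answers both questions for the system of [9]. We first derive a bound that separates the interference surviving aggregation from the interference that varies within a device group. We show that the former can be nulled if and only if $N\ge M$, and we find the exact exponent of the probability that the latter can be made small. Together with a converse over all beamformers, this gives the optimal convergence exponent for every $N$.

Several of our tools come from other settings. Cancellation across signal paths is known as interference neutralization [12]. Our feasibility proof follows the algebraic method used for interference alignment [13]. Exploiting channels with small leakage is the idea behind opportunistic interference alignment [14], and the pairing of mutually interfering groups appears in [11]. Gradients evaluated at perturbed points were studied in [15]. Our estimate of the error-free trajectory uses the reshuffling argument of [8], [16].

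## II. System Model

### A. Multi-Model FL System

We follow [9]. There are $M\ge2$ models and $K$ devices, and $M$ divides $K$. Model $m$ has parameter $\theta_m\in\mathbb R^{D_m}$, which we identify with a vector in $\mathbb C^{D_m/2}$. Device $k$ has local loss $F_m^k$ for model $m$. The global loss is the average of the local losses, weighted by dataset size, and its minimizer is $\theta_m^\star$.

Frame $n$ consists of rounds $nM,\dots,nM+M-1$. In each frame, the devices are split into groups $\mathcal K_1,\dots,\mathcal K_M$ of equal size. In round $t$, group $i$ trains model $\hat m(i,t)=[(i-t-1)\bmod M]+1$. Each group therefore trains each model once per frame.

### B. Wireless Communication Model

The BS has $N$ antennas and each device has one. The channel $\mathbf h_k\in\mathbb C^N$ of device $k$ is known to the BS and fixed within a frame. The BS serves group $i$ with a beam $\mathbf w_i$ such that $\mathbf w_i^H\mathbf h_k\ne0$ for all $k\in\mathcal K_i$. The beams satisfy $\sum_i\|\mathbf w_i\|^2\le D_{\max}P$, where $D_{\max}=\max_mD_m$. On the uplink, each group performs analog aggregation on its own orthogonal channel.

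We omit the frame index of channels, beams, groups, and weights. Expectations are conditional on these quantities unless stated otherwise.

## III. Multi-Model Downlink-Uplink Transmissions

Fix a round $t$ in frame $n$, and let group $i$ train model $m$.

### A. Downlink Broadcast

Each model is normalized, zero-padded, and sent on its beam. After receiver scaling, device $k\in\mathcal K_i$ obtains

$$\theta^{k,0}=\theta_{m,t}+\|\theta_{m,t}\|\Big(\sum_{j\ne i}a_{kj}\mathbf v_j+\boldsymbol\nu_k\Big),\qquad a_{kj}=\frac{\mathbf w_j^H\mathbf h_k}{\mathbf w_i^H\mathbf h_k}. \tag{1}$$

Here $\mathbf v_j$ is the part of the normalized model $\hat m(j,t)$ that overlaps model $m$, so $\|\mathbf v_j\|\le1$. A zero model is sent as zero. The noise $\boldsymbol\nu_k$ is independent and has zero mean, with $\mathbb E\|\boldsymbol\nu_k\|^2\le s_k\triangleq\tilde\sigma_{\rm d}^2/|\mathbf w_i^H\mathbf h_k|^2$. Thus $\mathrm{SINR}_k^{-1}=\sum_{j\ne i}|a_{kj}|^2+s_k$.

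### B. Local Model Update

The device runs $J$ steps with learning rate $\eta_n$ and mini-batch error $\boldsymbol\xi_k^\tau$:

$$\theta^{k,\tau+1}=\theta^{k,\tau}-\eta_n\big(\nabla F_m^k(\theta^{k,\tau})+\boldsymbol\xi_k^\tau\big). \tag{2}$$

### C. Uplink Aggregation

With weights $\rho_k\ge0$ that sum to one in each group, the BS forms

$$\theta_{m,t+1}=\sum_{k\in\mathcal K_i}\rho_k\theta^{k,J}+\mathbf n^{\rm ul}. \tag{3}$$

The noise $\mathbf n^{\rm ul}$ is independent and has zero mean, with $\mathbb E\|\mathbf n^{\rm ul}\|^2\le\tilde\sigma_{\rm u}^2$.

## IV. Multi-Model Downlink Beamforming Design

The design objective is the optimality gap $\mathcal E_{m,t}\triangleq\mathbb E\|\theta_{m,t}-\theta_m^\star\|^2$, with $\Gamma_m\triangleq\mathcal E_{m,0}<\infty$. We first bound it for arbitrary beams and then optimize its decay. All proofs are in the appendices.

### A. Convergence Rate Analysis

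**Assumption 1.** Each $F_m^k$ is $L$-smooth and $\lambda$-strongly convex.

**Assumption 2.** Given all earlier randomness, the errors $\boldsymbol\xi_k^\tau$ are independent across devices, have zero mean, and have second moment at most $\sigma^2$.

Unlike [9], we assume no bound on the models, the gradients, or the gradient divergence. Define

$$\kappa=\frac L\lambda,\quad \delta=\frac{L-\lambda}2,\quad \lambda_{\rm a}=\frac{L+\lambda}2,\quad \lambda_{\rm h}=\frac{2L\lambda}{L+\lambda},\quad \chi=\frac{(\kappa-1)^2}{4\kappa},$$

$$q_t=(1-\eta_n\lambda)^J,\qquad \gamma_t=(1-\eta_n\lambda_{\rm h})^J,\qquad \omega_t=(1-\eta_n\lambda_{\rm a})^J.$$

For the group $i$ that trains model $m$ in round $t$, let sums over $k$ run over $\mathcal K_i$, and set $\bar a_{ij}=\sum_k\rho_ka_{kj}$. We measure interference by its *leakage* $A_t$ and its *dispersion* $V_t$:

$$A_t=\sum_{j\ne i}|\bar a_{ij}|,\qquad V_t=\sum_{j,l\ne i}\Big|\sum_k\rho_k(a_{kj}-\bar a_{ij})(a_{kl}-\bar a_{il})^*\Big|.$$

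Further, let $r_t=\mathbb E\|\theta_{m,t}\|^2$ and

$$B_t=(\gamma_t-\omega_t)\Big(V_t+\sum_k\rho_ks_k\Big)+\omega_t\sum_k\rho_k^2s_k,$$

$$\Omega_t=J\eta_n^2\sigma^2\Big(\sum_k\rho_k^2+\min\{1,\chi(1-\gamma_t)\}\Big)+\tilde\sigma_{\rm u}^2.$$

Let $\phi_{m,t}$ be the trajectory of (1)–(3) started at $\theta_m^\star$, with exact gradients and no noise or interference. Put $\zeta=\max_k\|\nabla F_m^k(\theta_m^\star)\|$ and $z_t=2\eta_nJM\zeta$. Also put $\bar{\mathbf g}_n=\frac1M\sum_{k=1}^K\rho_k\nabla F_m^k(\theta_m^\star)$, which is zero for equal weights and dataset sizes.

**Proposition 1.** Under Assumptions 1–2, for any beams, $0\le\eta_n\le1/L$, and $T\ge1$,

$$\sqrt{\mathcal E_{m,T}}\le\sqrt{\Gamma_m}\prod_{t<T}q_t+\sum_{t<T}\sqrt{r_t}A_t\prod_{t\le t'<T}q_{t'}+\Big(\sum_{t<T}(r_tB_t+\Omega_t)\prod_{t<t'<T}\gamma_{t'}\Big)^{1/2}+\|\phi_{m,T}-\theta_m^\star\|. \tag{4}$$

Moreover, $\gamma_t-\omega_t\le\chi(1-\gamma_t)$, and

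$$\|\phi_{m,T}-\theta_m^\star\|\le z_{T-1}+\Big(\sum_{t<T}(1-q_t)\big(\sqrt\kappa z_t+\|\bar{\mathbf g}_n\|/\lambda\big)^2\prod_{t<t'<T}q_{t'}\Big)^{1/2}. \tag{5}$$

For comparison, [9, Prop. 1] assumes $\|\theta_{m,t}\|^2\le r$ and is stated for $\eta_n<1/\lambda$. Its factor per frame is $G_n=4(1-\eta_n\lambda)^{2J}$, and its channel term after $S$ frames is

$$\mathcal H=\sum_{n<S}\Big(4rMK\sum_{k=1}^K\mathrm{SINR}_{k,n}^{-1}\Big)\prod_{n<n'<S}G_{n'}.$$

In (4), the squared initial error is multiplied by $(G_n/4)^M$ per frame, which is below one at every positive learning rate in our range. The squared leakage term and the $B_t$ terms together are at most

$$\frac{(M-1)\rho_{\max}}{3K}\,\mathcal H, \tag{6}$$

where $\rho_{\max}$ is the largest weight. For equal weights, this is less than $M^2\mathcal H/(3K^2)$.

The next result removes $r_t$ from the bound and shows that both interference constants are exact.

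**Proposition 2.** Let $\eta\in(0,1/L]$ be constant, and define

$$\psi=\frac{q\sup_tA_t}{1-q}+\sqrt{\frac{\sup_tB_t}{1-\gamma}},\qquad \Lambda=\sqrt{\frac{\sup_t\Omega_t}{1-\gamma}}+\sup_t\|\phi_{m,t}-\theta_m^\star\|.$$

If $\psi<1$, then

$$\limsup_{t\to\infty}\sqrt{\mathcal E_{m,t}}\le\frac{\psi\|\theta_m^\star\|+\Lambda}{1-\psi}. \tag{7}$$

For any $L>\lambda$ and $\psi>0$, there are two noise-free systems with $\Lambda=0$ in which (7) is an equality if $\psi<1$ and the gap diverges if $\psi\ge1$. The first has $V_t=0$ and arbitrary $J$. The second has $A_t=0$ and $J=1$.

Leakage is thus amplified by $q/(1-q)$, which is large at small learning rates. Dispersion contributes at most $\sqrt{\chi\sup_tV_t}$ at any learning rate. This suggests nulling the leakage first.

### B. Interference-Neutralizing Multicast Beamforming

We call the beams *neutralizing* if $\bar a_{ij}=0$ for all $i\ne j$. Individual devices may then still receive strong interference. A common scaling of the beams does not change any $a_{kj}$, so the power constraint can always be met.

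**Proposition 3.** Fix the groups and weights.

(a) If $N<M$, no neutralizing beams exist. If $N\ge M$, they exist for Lebesgue-almost every $(\mathbf h_1,\dots,\mathbf h_K)$.

(b) If some beams satisfy $\max|a_{kj}|\le x\le1/(4M)$, then there are neutralizing beams with $\max|a_{kj}|\le4x$. Their desired gains $\mathbf w_i^H\mathbf h_k$ differ from the original ones by a relative amount of at most $1/16$.

The maxima are over $i\ne j$ and $k\in\mathcal K_i$. The remaining question is how small the interference at the devices can be. Define

$$\alpha=\inf_{\mathbf w_1,\dots,\mathbf w_M}\max|a_{kj}|,\qquad d=2\sum_{l=1}^{M-1}\Big[l\Big(\frac KM-1\Big)-(N-M)\Big]^+. \tag{8}$$

Note that $d=0$ exactly when $N>K-K/M$.

**Proposition 4.** Let $N\ge M$, and let $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,g_k\mathbf I)$ be independent, with fixed path gains $g_k>0$. For every $\varepsilon>0$, there are $c,C>0$ such that

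$$c\,x^{2d}\le\Pr(\alpha<x)\le C\,x^{2d-\varepsilon},\qquad 0<x\le1.$$

### C. Optimal Convergence Exponent

Uplink noise alone prevents exact convergence. To isolate the effect of interference, we now set both receiver noises to zero. We take $L>\lambda$, equal dataset sizes, and $\rho_k=M/K$. Frames are i.i.d., each with a uniformly random partition and independent channels as in Proposition 4. The term *channel sequence* includes the partitions.

A *design* is a sequence of beams and learning rates $\eta_n\in[0,1/L]$ with $\sum_n\eta_n=\infty$. It may depend on the losses and on the entire channel sequence, but not on the mini-batch draws. Let $p=1$ if $\sigma>0$ and $p=2$ if $\sigma=0$, and define

$$\beta^\star=\frac{p}{pd+1}.$$

**Proposition 5.**

(a) Let $N<M$. There are quadratic losses with $\|\theta_m^\star\|=1$ for which every design has $\max_m\mathcal E_{m,t}\ge\frac12(1-N/M)$ for all $t\ge1$. This remains true with receiver noise.

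(b) Let $N\ge M$. There is a causal design, depending on the learning problem only through $L,\lambda,J,p$, with the following property. For almost every channel sequence and all losses satisfying Assumptions 1–2,

$$\max_m\mathcal E_{m,t}=O(t^{-\beta^\star}).$$

Also, $\max_m\|\theta_{m,t}-\theta_m^\star\|^2=O(t^{-\beta})$ almost surely for every $\beta<\beta^\star$.

(c) Let $N\ge M$. There are losses satisfying Assumptions 1–2, with $D_m=2M+6$, with the following property. For almost every channel sequence, every design, and every $\beta>\beta^\star$, the event $\max_m\|\theta_{m,t}-\theta_m^\star\|^2=O(t^{-\beta})$ has probability zero.

Hence $M$ antennas are necessary and sufficient for convergence, regardless of $K$, and $\beta^\star$ is the optimal almost-sure exponent. The design in (b) neutralizes in every frame and trains only in frames where $\alpha$ is small.

The converse (c) concerns the whole trajectory rather than one prescribed stopping time. For $\sigma=0$ and fixed initial models, the trajectory is deterministic, so (c) also applies to $\mathcal E_{m,t}$. For $\sigma>0$, we prove the matching converse only in the almost-sure sense.

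The losses in (c) are not quadratic. For quadratic losses, the rate $1/t$ is available if the BS may flip the sign of each beam between rounds. This is our only change to the scheme of [9], and it affects no power or SINR.

**Proposition 6.** Let $N\ge M$ and $\varepsilon>0$, and let all local losses be quadratic. With neutralizing beams and independent uniform signs in each round, there is a design that trains in a long-run fraction of at least $1-\varepsilon$ of the frames and has $\max_m\mathcal E_{m,t}=O(1/t)$ for almost every channel sequence.

## V. Numerical Illustration

The table evaluates Proposition 5 for $K=12$ and $M=3$. The entries come from (8), not from simulation.

| $N$ | $\le2$ | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $d$ | – | 18 | 14 | 10 | 6 | 4 | 2 | 0 |
| $\beta^\star$, mini-batch | floor | 1/19 | 1/15 | 1/11 | 1/7 | 1/5 | 1/3 | 1 |
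| $\beta^\star$, exact gradient | floor | 2/37 | 2/29 | 2/21 | 2/13 | 2/9 | 2/5 | 2 |

ZF needs nine antennas here. Three suffice for convergence, although slowly in the worst case, and they give the rate $1/t$ for quadratic losses. The factor in (6) is $1/72$.

## VI. Conclusion

We have sharpened the optimality gap bound for multi-model wireless FL and shown that its interference constants are attained. In the interference-limited regime, convergence requires as many antennas as models, and its optimal exponent is an explicit function of $N$, $M$, and $K$. Our construction of neutralizing beams is existential. Computing them efficiently and finding the best finite-SNR design remain open.

## Appendix A: Proof of Proposition 1

Assumption 1 implies that $\theta\mapsto\nabla F_m^k(\theta)-\lambda_{\rm a}\theta$ is $\delta$-Lipschitz. This is a rearrangement of [17, Th. 2.1.12]. We also use

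$$\sqrt{(x+\sqrt y)^2+z}\le x+\sqrt{y+z},\qquad x,y,z\ge0. \tag{9}$$

Write $\|\cdot\|_E=(\mathbb E\|\cdot\|^2)^{1/2}$ and $\mathbf y_t=\theta_{m,t}-\phi_{m,t}$. We show that $\|\mathbf y_t\|_E\le\ell+\sqrt Q$ implies

$$\|\mathbf y_{t+1}\|_E\le q_t(\ell+\sqrt{r_t}A_t)+\sqrt{\gamma_tQ+r_tB_t+\Omega_t}. \tag{10}$$

Iterating from $\ell=\sqrt{\Gamma_m}$ and $Q=0$ then gives (4).

*Downlink.* Let $\eta=\eta_n$, and let $\mathbf u_k^\tau$ be the difference between the local iterates of the two trajectories. Set

$$Y_\tau=\Big\|\sum_k\rho_k\mathbf u_k^\tau\Big\|_E,\qquad W_\tau^2=\sum_k\rho_k\|\mathbf u_k^\tau\|_E^2.$$

The weighted mean of the vectors $\sum_ja_{kj}\mathbf v_j$ has norm at most $A_t$, and their weighted variance is at most $V_t$. By (1) and (9), $Y_0\le\ell_0+\sqrt{Q_0}$ and $W_0\le\ell_0+\sqrt{P_0}$, where

$$\ell_0=\ell+\sqrt{r_t}A_t,\qquad Q_0=Q+r_t\sum_k\rho_k^2s_k,\qquad P_0=Q+r_t\Big(V_t+\sum_k\rho_ks_k\Big).$$

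*Local steps.* We have $\mathbf u_k^{\tau+1}=(1-\eta\lambda_{\rm a})\mathbf u_k^\tau-\eta\mathbf r_k-\eta\boldsymbol\xi_k^\tau$ with $\|\mathbf r_k\|\le\delta\|\mathbf u_k^\tau\|$. With $\varrho=\sum_k\rho_k^2$, Assumption 2 gives

$$Y_{\tau+1}^2\le\big((1-\eta\lambda_{\rm a})Y_\tau+\eta\delta W_\tau\big)^2+\eta^2\sigma^2\varrho,\qquad W_{\tau+1}^2\le(1-\eta\lambda)^2W_\tau^2+\eta^2\sigma^2.$$

Since $\delta^2/\lambda_{\rm a}=\lambda_{\rm a}-\lambda_{\rm h}$, convexity of the square gives

$$\big((1-\eta\lambda_{\rm a})x+\eta\delta y\big)^2\le(1-\eta\lambda_{\rm a})x^2+\eta(\lambda_{\rm a}-\lambda_{\rm h})y^2.$$

The case $x=y$ shows that $(1-\eta\lambda)^2\le1-\eta\lambda_{\rm h}$. By induction and (9), $Y_\tau\le\ell_\tau+\sqrt{Q_\tau}$ and $W_\tau\le\ell_\tau+\sqrt{P_\tau}$, where $\ell_\tau=(1-\eta\lambda)^\tau\ell_0$ and

$$Q_{\tau+1}=(1-\eta\lambda_{\rm a})Q_\tau+\eta(\lambda_{\rm a}-\lambda_{\rm h})P_\tau+\eta^2\sigma^2\varrho,\qquad P_{\tau+1}=(1-\eta\lambda_{\rm h})P_\tau+\eta^2\sigma^2.$$

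Subtraction gives $P_{\tau+1}-Q_{\tau+1}=(1-\eta\lambda_{\rm a})(P_\tau-Q_\tau)+\eta^2\sigma^2(1-\varrho)$. Hence

$$Q_J=\gamma_tQ+r_tB_t+\eta^2\sigma^2\sum_{\tau<J}\big[(1-\eta\lambda_{\rm h})^\tau-(1-\varrho)(1-\eta\lambda_{\rm a})^\tau\big].$$

The map $h\mapsto1-(1-\eta h)^\tau$ is concave on $[0,L]$ and vanishes at zero, and $\lambda_{\rm a}/\lambda_{\rm h}=1+\chi$. Therefore

$$(1-\eta\lambda_{\rm h})^\tau-(1-\eta\lambda_{\rm a})^\tau\le\min\{1,\chi(1-\gamma_t)\},\qquad \tau\le J.$$

This proves the bound on $\gamma_t-\omega_t$. Adding the uplink noise through (9) proves (10).

*Proof of (5).* Let $\mathbf g_k=\nabla F_m^k(\theta_m^\star)$. Define an offset $\mathbf z$ that starts each frame at zero, changes by $-\eta(\mathbf g_k-\bar{\mathbf g}_n)$ in each local step, and is averaged as in (3). It returns to zero at the end of the frame, and $\|\mathbf z\|\le z_t$ throughout.

Let $\mathbf x=\phi-\theta_m^\star-\mathbf z$ at a local step. By the Lipschitz property above, $\nabla F_m^k(\phi)-\mathbf g_k=\mathbf H(\phi-\theta_m^\star)$ for a real symmetric $\mathbf H$ with spectrum in $[\lambda,L]$. Indeed, one can take $\lambda_{\rm a}\mathbf I$ plus a scaled reflection. The next value of $\mathbf x$ is

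$$\mathbf x^+=(\mathbf I-\eta\mathbf H)\mathbf x-\eta\mathbf H(\mathbf z+\mathbf H^{-1}\bar{\mathbf g}_n).$$

Convexity in each eigen-coordinate gives

$$\|\mathbf x^+\|^2\le(1-\eta\lambda)\|\mathbf x\|^2+\eta\lambda\big(\sqrt\kappa z_t+\|\bar{\mathbf g}_n\|/\lambda\big)^2. \tag{11}$$

Iterating, and using Jensen's inequality at each aggregation, proves (5).

*Proof of (6).* By Cauchy–Schwarz and $B_t\le V_t+\sum_k\rho_ks_k$,

$$A_t^2+B_t\le(M-1)\sum_k\rho_k\mathrm{SINR}_k^{-1}.$$

Over frame $n$, the products of $q_t$ and of $\gamma_t$ are at most $\sqrt{G_n}/2$ and $G_n$, respectively. Since $\sum_{l\ge0}4^{-l}=4/3$, Cauchy–Schwarz bounds the squared leakage term by $\frac43rM\sum_n\big(\sum_{t\in\text{frame }n}A_t^2\big)\prod_{n'>n}G_{n'}$. Adding the $B_t$ terms gives (6). ∎

## Appendix B: Proof of Proposition 2

Let $E_t=\sqrt{\mathcal E_{m,t}}$, so that $\sqrt{r_t}\le\|\theta_m^\star\|+E_t$. By (4),

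$$\max_{t\le T}E_t\le\sqrt{\Gamma_m}+\Lambda+\psi\big(\|\theta_m^\star\|+\max_{t\le T}E_t\big).$$

Thus $E_t$ is bounded when $\psi<1$. The weights in (4) decay geometrically, so $\limsup E_t\le\Lambda+\psi(\|\theta_m^\star\|+\limsup E_t)$. This is (7).

For sharpness, take $D_m=2$, losses $\frac{h_k}2|\theta-1|^2$, and $\theta_{m,0}=1$. With $N=M$ and orthogonal beams, the channels can realize any $a_{kj}$. Let group $i$ receive interference only from the next beam in cyclic order, with real coefficients $a_k$. Write $\theta_{m,t}=1+x_t$. All models stay positive in the following examples, so $\mathbf v_j=1$.

First, let $h_k=\lambda$ and $a_k=\psi(1-q)/q$. Then $V_t=0$ and

$$x_{t+1}=qx_t+(1-q)\psi(1+x_t).$$

Second, let $J=1$ and $V=\psi^2/\chi$. Give each group two devices, whose triples $(h_k,\rho_k,a_k)$ are

$$\Big(\lambda,\frac L{L+\lambda},\sqrt{V/\kappa}\Big)\quad\text{and}\quad\Big(L,\frac\lambda{L+\lambda},-\sqrt{V\kappa}\Big).$$

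Then $A_t=0$, $V_t=V$, $B_t=\chi(1-\gamma)V$, and

$$x_{t+1}=\gamma x_t+(1-\gamma)\psi(1+x_t).$$

In both cases, $x_t\to\psi/(1-\psi)$ if $\psi<1$, and $x_t\to\infty$ otherwise. ∎

## Appendix C: Proof of Proposition 3

(a) Set $\bar a_{ii}=1$. Then $\bar a_{ij}=\mathbf w_j^H\sum_{k\in\mathcal K_i}\rho_k\mathbf h_k/(\mathbf w_i^H\mathbf h_k)$, so the matrix $(\bar a_{ij})$ has rank at most $N$. It cannot be the identity if $N<M$.

Now let $N\ge M$. Neutralization is a system of polynomial equations and inequations in the channels and the conjugated beams. By Chevalley's theorem, the channels for which it is solvable form a constructible set.

At the point where $\mathbf h_k=\mathbf e_i$ for all $k\in\mathcal K_i$, the beams $\mathbf w_j^H=\mathbf e_j^T+\sum_{i\ne j}E_{ij}\mathbf e_i^T$ give $\bar a_{ij}=E_{ij}$. The implicit function theorem therefore gives a solution for all nearby channels. A constructible set with nonempty Euclidean interior contains the complement of a proper algebraic subset, and so has full measure.

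(b) Replace $\mathbf w_j^H$ by $\mathbf w_j^H+\sum_{l\ne j}E_{lj}\mathbf w_l^H$, with $|E_{lj}|\le2x$. For $k\in\mathcal K_i$, the new coefficients are

$$a'_{kj}=\frac{a_{kj}+E_{ij}+\sum_{l\ne i,j}a_{kl}E_{lj}}{1+\sum_{l\ne i}a_{kl}E_{li}}.$$

Both sums have modulus at most $2Mx^2\le x/2\le1/16$, and the denominator is the ratio of the new and old desired gains. Thus

$$|a'_{kj}-E_{ij}|\le\tfrac{16}{15}\big(x+\tfrac x2+\tfrac x8\big)\le2x.$$

The continuous map $E_{ij}\mapsto E_{ij}-\sum_k\rho_ka'_{kj}$ therefore sends the polydisc of radius $2x$ into itself. A Brouwer fixed point gives neutralizing beams with $|a'_{kj}|\le4x$. ∎

## Appendix D: Proof of Proposition 4

Let $K'=K/M-1$, $N'=N-M$, and $n_0=(M-1)K'-N'$. If $n_0\le0$, then $d=0$ and ZF gives $\alpha=0$ almost surely. Otherwise, write $n_0=(u-1)K'+v$, with $1\le u\le M-1$ and $1\le v\le K'$. Then

$$d=u(u-1)K'+2uv.$$

Choose a reference device $k_i$ in each group. Let $\mathbf R=[\mathbf h_{k_1},\dots,\mathbf h_{k_M}]$, and let $\mathbf U$ be an orthonormal basis of the orthogonal complement of its range. Write every other channel as $\mathbf h_k=\mathbf R\mathbf c_k+\mathbf U\mathbf f_k$. Given $\mathbf R$, the vectors

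$$\mathbf c_k\sim\mathcal{CN}\big(\mathbf 0,g_k(\mathbf R^H\mathbf R)^{-1}\big),\qquad \mathbf f_k\sim\mathcal{CN}(\mathbf 0,g_k\mathbf I_{N'})$$

are independent. A beam $\mathbf w_j$ that nulls the other references and has gain $\pi_j\ne0$ at its own satisfies

$$\mathbf w_j^H\mathbf h_k=\pi_jZ_{kj},\qquad Z_{kj}=c_{kj}+\mathbf b_j^T\mathbf f_k,$$

where $\mathbf b_j\in\mathbb C^{N'}$ is free. Below, $k$ ranges over non-reference devices.

*Lower bound.* Call groups and beams $1,\dots,u$ strong, with $\pi_j=1$. Call the others weak, with $\pi_j=x$. Use $\mathbf b_j$ to null a fixed set of $N'=(M-u)K'-v$ devices outside group $j$. For a strong beam, take these from the weak groups, which leaves $v$ weak devices. For a weak beam, include all $(M-u-1)K'\le N'$ devices of the other weak groups.

Impose the following conditions on the $Z_{kj}$ that were not nulled:

- $1\le|Z_{kj}|\le2$ if $k\in\mathcal K_j$.
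- $|Z_{kj}|<1$ if $j$ is weak and $k$ is strong.
- $|Z_{kj}|<x$ if $j$ is strong and $k$ is in another strong group. There are $u(u-1)K'$ such entries.
- $|Z_{kj}|<x^2$ if $j$ is strong and $k$ is weak. There are $uv$ such entries.

These conditions imply $\alpha<x$, and they define a set of volume proportional to $x^{2d}$. Given $\mathbf R$ and the $\mathbf f_k$, these $Z_{kj}$ are a surjective linear image of the $\mathbf c_k$, so they form a nondegenerate Gaussian vector. Its density has a positive minimum on the polydisc of radius 2, and this minimum does not depend on $x$. Averaging proves the lower bound.

*Upper bound.* It suffices to treat small $x$. Take beams with $\max|a_{kj}|\le x$, and let $k_i$ maximize $|\mathbf w_i^H\mathbf h_k|$ in group $i$. Apply Proposition 3(b) with all the weight on the references. The new beams null the other references, and they satisfy $|\mathbf w_j^H\mathbf h_k|\le4x\cdot\frac{17}{15}|\pi_i|$ for $k\in\mathcal K_i$ and $j\ne i$. Hence

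$$|Z_{kj}|\le5x|\pi_i/\pi_j|,\qquad k\in\mathcal K_i,\ j\ne i.$$

By a finite union bound, we may fix the references and assume $|\pi_1|\ge\dots\ge|\pi_M|$.

Set $\varrho_{ij}=\infty$ if $5x|\pi_i/\pi_j|>1$. Otherwise, let $\varrho_{ij}$ be the least integer power of two that is at least $\max\{5x|\pi_i/\pi_j|,x^2\}$. The number of possible arrays $(\varrho_{ij})$ is polylogarithmic in $1/x$, so we may also fix the array. It is nonincreasing in $i$, and

$$\min\{1,\varrho_{ij}\}\min\{1,\varrho_{ji}\}\le100x^2. \tag{12}$$

Except with probability smaller than every power of $x$, we have $\|\mathbf R\|\le\log(1/x)$. The covariance of each $\mathbf c_k$ then dominates $s^2\mathbf I$, where $s^2=\min_kg_k/\log^2(1/x)$. Split $\mathbf c_k$ into a $\mathcal{CN}(\mathbf 0,s^2\mathbf I)$ part and an independent remainder. Condition on $\mathbf R$, the remainders, and the $\mathbf f_k$. The $M$ columns $(c_{kj})_{k\notin\mathcal K_j}$ are now independent isotropic Gaussian vectors, possibly with nonzero means.

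Column $j$ must lie in the sum of a fixed subspace of dimension at most $N'$ and a polydisc with radii $\varrho_{ij}$, each repeated $K'$ times. Project onto $n_0$ directions orthogonal to that subspace. The image of the polydisc lies in an ellipsoid whose $l$-th semi-axis is at most $\sqrt K\varrho_{(l)}$, where $\varrho_{(l)}$ is the $l$-th largest radius. This holds because projection does not increase singular values. The probability for column $j$ is therefore at most

$$\prod_{l\le n_0}\min\{1,K\varrho_{(l)}^2/s^2\}.$$

Infinite radii are covered by a monotone limit.

Across the columns, these products contain $K'$ copies of each pair $(\varrho_{ij},\varrho_{ji})$ with $i<j\le u$. They also contain $v$ copies of each pair $(\varrho_{i,u+1},\varrho_{u+1,i})$ with $i\le u$. This makes $d/2$ pairs in total. By (12), each pair contributes at most $x^4$ times a polylogarithmic factor, which proves the upper bound. ∎

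## Appendix E: Proof of Proposition 5

Let $\zeta_1=K-1$ and $\zeta_k=-1$ for $k>1$. These numbers sum to zero. Their average $\bar\zeta$ over any group is $M-1$ or $-1$, so $|\bar\zeta|\ge1$. We write $\theta[l]$ for the $l$-th complex coordinate of $\theta$.

### Part (a)

On $\mathbb C^{2M}$, take $F_m^k(\theta)=\frac\lambda2\|\theta-\mathbf e_m\|^2+\lambda\zeta_k\operatorname{Re}\theta[M+m]$, so that $\theta_m^\star=\mathbf e_m$. Apart from noise, all received models lie in the span of the $N$ antenna signals.

Given the past, the mean of $\theta_{m,t+1}-\mathbf e_m$ is thus a vector in this span minus $q_t\mathbf e_m+(1-q_t)\bar\zeta\mathbf e_{M+m}$. The latter $M$ vectors are orthogonal and have squared norms at least $q_t^2+(1-q_t)^2\ge1/2$. Their squared distances from a subspace of dimension at most $N$ sum to at least $(M-N)/2$. Jensen's inequality completes the proof.

### Part (b)

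After $j-1$ active frames, declare the next frame with $\alpha<j^{-p/2}/(4M)$ active. In that frame, use $\eta_n=\min\{1/L,\,4/(\lambda JMj)\}$ and the beams of Proposition 3(b). These give $A_t=0$ and $V_t\le j^{-p}$. In every other frame, use $\eta_n=0$ and the beams of Proposition 3(a). By (1)–(3), such a frame leaves all models unchanged.

Index the active rounds by $l$. Then $1-q=(4+o(1))/l$ and $1-\gamma=(4\lambda_{\rm h}/\lambda+o(1))/l$. For $p'\le2$, induction shows that $x_{l+1}\le(1-3/l)x_l+O(l^{-p'-1})$ implies $x_l=O(l^{-p'})$. Applying this to (11), with $\bar{\mathbf g}_n=\mathbf 0$, gives $\|\phi_l-\theta_m^\star\|^2=O(l^{-2})$.

Apply (10) conditionally on the past, with $\ell=0$ and $Q=\|\mathbf y_l\|^2$. Since $\|\theta_l\|^2\le2\|\phi_l\|^2+2\|\mathbf y_l\|^2$, we obtain for large $l$

$$\mathbb E\big[\|\mathbf y_{l+1}\|^2\mid\text{past}\big]\le\gamma\|\mathbf y_l\|^2+\chi(1-\gamma)j^{-p}\|\theta_l\|^2+2J\eta_n^2\sigma^2\le\Big(1-\frac3l\Big)\|\mathbf y_l\|^2+Cl^{-p-1}.$$

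Hence $\mathbb E\|\mathbf y_l\|^2=O(l^{-p})$. For $0<p'<p$, the sequence

$$l^{p'}\|\mathbf y_l\|^2+C\sum_{l'\ge l}(l'+1)^{p'}(l')^{-p-1}$$

is a nonnegative supermartingale for large $l$. Thus $\|\mathbf y_l\|^2=O(l^{-p'})$ almost surely.

The waiting times between active frames are independent and geometric. By Proposition 4, the $j$-th has mean $O(j^{pd})$. After division by $j^{pd}$, they have bounded means and variances. Kolmogorov's strong law then shows that the first $j$ waiting times sum to $O(j^{pd+1})$ almost surely. By round $t$, we therefore have $l\ge c\,t^{1/(pd+1)}$, which gives both rates. The learning rates have infinite sum, as required.

### Part (c)

The proof tracks the row space of the matrix of all models. Linear mixing by the beams cannot move this row space, but the following losses turn interference into a one-sided drift of it.

*The losses.* On $\mathbb C^{M+3}$, let $\mathbf u$ denote the first $M+1$ coordinates of $\theta-\mathbf e_m$, and let $f(\mathbf u)=\|\mathbf u\|\operatorname{Re}\mathbf u[M+1]$. Take

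$$F_m^k(\theta)=\frac{\lambda_{\rm a}}2\|\theta-\mathbf e_m\|^2-\frac\delta3f(\mathbf u)+\zeta_k\operatorname{Re}\theta[M+2].$$

Each device has two sample losses, $F_m^k(\theta)\pm\sigma\operatorname{Re}\theta[M+3]$, and draws one uniformly at each step. Direct differentiation gives

$$\|\nabla f(\mathbf u)\|\le2\|\mathbf u\|,\qquad \operatorname{Re}\nabla f(\mathbf u)[M+1]\ge\|\mathbf u\|,\qquad \|\nabla^2f(\mathbf u)\|\le3\quad(\mathbf u\ne\mathbf 0).$$

Thus Assumptions 1–2 hold, and $\theta_m^\star=\mathbf e_m$. Local steps do not increase $\|\mathbf u\|$.

*Favorable frames are rare.* For dyadic $T$ and rational $b'>0$, let $N_T$ count the rounds in $[T,2T)$ whose frame has $\alpha<T^{-b'}$. Proposition 4, Markov's inequality, and the Borel–Cantelli lemma show that, almost surely, for all rational $b',\varepsilon>0$,

$$N_T\le T^{1-2db'+\varepsilon}\quad\text{for all large dyadic }T. \tag{13}$$

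Fix such a channel sequence and any design. Write $\eta_t$ for its learning rate and $\hat a_t=\max|a_{kj}|\ge\alpha$ for its interference in round $t$.

Suppose the claim fails. Then, for some $b>\beta^\star/2$ and some $t_0$, the event

$$\mathcal G=\big\{\max_m\|\theta_{m,t}-\mathbf e_m\|\le t^{-b}\text{ for all }t\ge t_0\big\}$$

has positive probability. Fix a large dyadic $T$, and put $\epsilon=T^{-b}$ and $\Sigma=\sum_{t=T}^{2T-1}\eta_t$. Below, $t$ ranges over $[T,2T)$, and constants do not depend on $T$.

*The row space.* Let $\boldsymbol\Theta_t=[\mathbf Y_t,\mathbf X_t]$ have the models as its rows, where $\mathbf Y_t$ is $M\times M$. By (1)–(3), $\boldsymbol\Theta_{t+1}=\mathbf M_t\boldsymbol\Theta_t+\boldsymbol\Delta_t$ for some complex matrix $\mathbf M_t$. Row $m$ of $\boldsymbol\Delta_t$ is

$$\eta_t\sum_k\rho_k\sum_{\tau<J}(1-\eta_t\lambda_{\rm a})^{J-1-\tau}\Big[\lambda_{\rm a}\mathbf e_m+\frac\delta3\nabla f(\mathbf u_k^\tau)-\zeta_k\mathbf e_{M+2}\mp\sigma\mathbf e_{M+3}\Big]. \tag{14}$$

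Split $\boldsymbol\Delta_t=[\boldsymbol\Delta_t^Y,\boldsymbol\Delta_t^X]$ in the same way. On $\mathcal G$, we have $\mathbf Y_t=\mathbf I+O(\epsilon)$, $\boldsymbol\Xi_t\triangleq\mathbf Y_t^{-1}\mathbf X_t=O(\epsilon)$, and $\boldsymbol\Delta_t=O(\eta_t(1+\hat a_t))$. The matrix $\mathbf M_t$ cancels in the identity

$$\boldsymbol\Xi_{t+1}-\boldsymbol\Xi_t=\mathbf Y_{t+1}^{-1}\big(\boldsymbol\Delta_t^X-\boldsymbol\Delta_t^Y\boldsymbol\Xi_t\big)=\boldsymbol\Delta_t^X+O\big(\epsilon\eta_t(1+\hat a_t)\big). \tag{15}$$

We use its three columns in turn.

*First column.* Let $(k,j)$ attain $\hat a_t$. By (1), coordinate $\hat m(j,t)$ of $\mathbf u_k^0$ equals $a_{kj}+O(\epsilon(1+\hat a_t))$. In (14), every contribution to coordinate $M+1$ has nonnegative real part, and $1-\eta_t\lambda_{\rm a}\ge\delta/L>0$. By (15), the real part of the sum of the first column of $\boldsymbol\Xi_t$ therefore increases by at least $c\eta_t\hat a_t-C\epsilon\eta_t$. That sum is always $O(\epsilon)$, so

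$$\eta_t\hat a_t\le C\epsilon,\qquad \sum_t\eta_t\hat a_t\le C\epsilon(1+\Sigma). \tag{16}$$

*Second column.* Since $|\bar\zeta|\ge1$, each entry of the second column of $\boldsymbol\Delta_t^X$ has modulus at least $\eta_t$. By (15) and (16),

$$\eta_t\le C\epsilon. \tag{17}$$

Inequalities (16) and (17) involve only the design, so they hold deterministically.

*Third column.* Suppose $\sigma>0$. The first entries of the third columns of $\boldsymbol\Delta_t^X$ are independent real random variables with zero mean. Their variances are at least $c\eta_t^2$, and by (17) they are bounded by $C\epsilon$. On $\mathcal G$, (15) and (16) bound all their partial sums by $C\epsilon(1+\Sigma)$.

Kolmogorov's converse inequality [18, Ch. IV, §2] states that, for independent zero-mean variables bounded by $b_0$, all partial sums stay below $R$ in modulus with probability at most $(R+b_0)^2$ divided by the total variance. Since $\Pr(\mathcal G)>0$, it follows that

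$$\sum_t\eta_t^2\le C\epsilon^2(1+\Sigma)^2. \tag{18}$$

*Contradiction.* Choose a rational $b'$ with $\beta^\star/2<b'<b$. By (16), the rounds with $\alpha\ge T^{-b'}$ contribute at most $CT^{b'-b}(1+\Sigma)$ to $\Sigma$.

The other $N_T$ rounds contribute at most $CN_T^{p/2}\epsilon(1+\Sigma)$. For $p=2$, this follows from (17). For $p=1$, it follows from (18) and Cauchy–Schwarz. The choice of $b'$ gives

$$\frac p2(1-2db')-b<\frac p2-(pd+1)b'<0.$$

Taking $\varepsilon$ small in (13), we obtain $\Sigma\le CT^{-\nu}(1+\Sigma)$ for some $\nu>0$. Thus $\Sigma=O(T^{-\nu})$. Summing over dyadic $T$ gives $\sum_t\eta_t<\infty$, contrary to the definition of a design. ∎

## Appendix F: Proof of Proposition 6

By Proposition 3(a), there is a finite $a_0$ such that, with probability at least $1-\varepsilon$, a frame admits neutralizing beams with $\max|a_{kj}|\le a_0$. Declare these frames active. Use the learning rates and the inactive frames of Appendix E, part (b).

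Sign flips preserve neutralization and $V_t\le M^2a_0^2$. They also give each interference vector $\boldsymbol\iota_k=\sum_{j\ne i}a_{kj}\mathbf v_j$ zero conditional mean.

Let $\mathbf H_k$ be the Hessian of $F_m^k$, and let $\mathbf P_k=(\mathbf I-\eta_n\mathbf H_k)^J$. Then $\|\mathbf P_k\|\le q_t$ and $\|\mathbf P_k-\omega_t\mathbf I\|\le\eta_nJ\delta$. Since $\sum_k\rho_k\boldsymbol\iota_k=\mathbf 0$,

$$\mathbf y_{t+1}=\sum_k\rho_k\mathbf P_k\mathbf y_t+\|\theta_{m,t}\|\sum_k\rho_k(\mathbf P_k-\omega_t\mathbf I)\boldsymbol\iota_k-\eta_n\sum_k\rho_k\sum_{\tau<J}(\mathbf I-\eta_n\mathbf H_k)^{J-1-\tau}\boldsymbol\xi_k^\tau.$$

The three terms are orthogonal in mean square, so

$$\mathbb E\|\mathbf y_{t+1}\|^2\le q_t^2\,\mathbb E\|\mathbf y_t\|^2+\eta_n^2J^2\delta^2V_tr_t+J\eta_n^2\sigma^2.$$

Use $r_t\le2\|\phi_{m,t}\|^2+2\mathbb E\|\mathbf y_t\|^2$. In the $l$-th active round, for large $l$, the right side is at most $(1-3/l)\mathbb E\|\mathbf y_t\|^2+O(l^{-2})$. As in Appendix E, the gap is $O(1/l)$. By the law of large numbers, $l$ grows linearly in $t$. ∎
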